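# Distributed Newton Method with Arbitrary Step Sizes: A Sharp Threshold at Condition Number Nine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the damped Newton method for personalized optimization over a network of $N$ nodes, with the error measured at the worst node. The method DINAS of Jakovetić, Krejić and Malaspina uses Polyak's step size. On every network it enters the region of quadratic convergence within $O(Q)$ iterations, where $Q$ is the scaled norm of the initial gradient. We ask whether any other step sizes give a better network-independent guarantee. The answer changes when the condition number $\kappa$ of the local costs crosses 9. For $\kappa<9$, a constant step size needs only $O(\log Q)$ iterations, also with inexact directions. For every $\kappa>9$, there is a single problem on a binary tree for which no sequence of real step sizes halves the error in fewer than $\Omega(Q)$ iterations. Polyak's rule is then optimal up to a constant factor, even against step sizes chosen with full knowledge of the problem. For $\kappa>9$, $N\ge Q$ and step sizes in $[0,1]$, the optimal number of iterations is $\Theta(\min\{Q,\log N\})$.

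## 1 Introduction

We consider $N$ nodes that communicate over an undirected graph with edge set $\mathcal E$ and jointly solve

$$\min_x\ \Phi_\beta(x)=\sum_{i=1}^N f_i(x_i)+\frac1{2\beta}\sum_{\{i,j\}\in\mathcal E}w_{ij}|x_i-x_j|^2. \tag{1}$$

Here $x_i\in\mathbb R^n$ is the model of node $i$, $|\cdot|$ is the Euclidean norm, and $\beta>0$. The Hessian of each local cost $f_i$ is $L$-Lipschitz and has eigenvalues in $[\mu,M]$. We write $\kappa=M/\mu$. In personalized learning every node ends up using its own model, so we measure errors and gradients in the worst-node norm $\|x\|_\infty=\max_i|x_i|$.

We first discuss distributed methods. Lower bounds and nearly optimal first order methods for (1) are given in [13], in the Euclidean norm. Network Newton [11] approximates the inverse Hessian by a truncated series and converges linearly. The method DINAS [7] solves the Newton system inexactly and damps the direction with the step size of Polyak and Tremba [12]. That step size was used earlier for consensus problems in [18]. The analysis in [7] is carried out in a maximum norm, and so its bound on the damped phase involves neither $N$, nor $\beta$, nor the graph. The bound is of order

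$$Q=\frac{L\,\|\nabla\Phi_\beta(x^0)\|_\infty}{\mu^2}.$$

In the centralized setting, much longer steps can be taken. For a fixed condition number, Newton's method converges linearly with a constant step size [8] or with exact line search [14]. Further schedules with fast global rates are given in [6]. These results control the objective value, which in (1) is a sum over the nodes. For fixed $\kappa$, the rate of [8] gives a damped phase of order $\log(NQ)$, and this is not uniform in the network.

Lower bounds of the same order as the Polyak–Tremba estimate were recently proved for nonlinear equations, see [17] and the references therein. The hard instance in [17] is a single equation in many unknowns, not the optimality system of a strongly convex problem. For gradient descent there are nearly sharp lower bounds for step sizes that are fixed before the instance is chosen [10].

To summarize, for fixed $\kappa$ the damped phase is known to take $O(\min\{Q,\log(NQ)\})$ iterations. We know of no result that decides whether the dependence on $N$ can be removed by a better analysis or a better step size rule.

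**Contributions.** We settle this question for every $\kappa\neq9$.

* For $\kappa<9$, a constant step size gives linear convergence in the worst-node norm. The rate and the prefactor depend on $\kappa$ only (Theorem 4.1). The network-independent bound improves from $O(Q)$ to $O(\log Q)$.
* For $\kappa>9$, the bound $O(Q)$ cannot be improved by any step sizes (Theorem 6.1). One instance defeats all real sequences at once. The result therefore covers line searches, nonmonotone rules, and negative or arbitrarily long steps.
* For $\kappa>9$ and $N\ge Q$, the optimal length of the damped phase with steps in $[0,1]$ is $\Theta(\min\{Q,\log N\})$ (Corollary 6.1). The obstruction requires fast volume growth of the graph. On grids, a bound that is logarithmic in $Q$ and independent of $N$ holds for all $\kappa$ (Theorem 4.2).

Several of our tools are borrowed. Theorem 4.1 uses a storage function in the sense of Willems [16], as is common for diffusively coupled systems [1] and in control-based analyses of algorithms [9]. The exponential weights in Theorem 4.2 go back to Combes and Thomas [3]. Rotating planar trajectories were used against the heavy-ball method in [5]. The amplification of errors along chains of agents is known in control as string instability [15].

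The rest of the paper proceeds as follows. Section 2 gives the assumptions and Section 3 the algorithm. Upper bounds are proved in Section 4. Section 5 studies an auxiliary equation in the plane, from which Section 6 derives the lower bound. Section 7 concludes.

## 2 Model and preliminaries

We work under the following two assumptions.

**Assumption A1.** *The graph is connected. The matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, with positive diagonal. For $i\ne j$, we have $w_{ij}>0$ exactly when $\{i,j\}\in\mathcal E$.*

**Assumption A2.** *Each $f_i$ is twice continuously differentiable. For some $0<\mu\le M$, some $L>0$ and all $y,z\in\mathbb R^n$,*
$$\mu I\preceq\nabla^2f_i(y)\preceq MI,\qquad \|\nabla^2f_i(y)-\nabla^2f_i(z)\|\le L|y-z|.$$

These are the assumptions of [7], except that we use the Euclidean norm within each node. The entrywise maximum norm of [7] differs from $\|\cdot\|_\infty$ by a factor of at most $\sqrt n$, and our lower bound has $n=2$.

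Let $\mathcal L_0=(I-W)/\beta$ and $\mathcal L=\mathcal L_0\otimes I_n$, so that $(\mathcal Lu)_i=\beta^{-1}\sum_jw_{ij}(u_i-u_j)$. We write $g=\nabla\Phi_\beta$ and $H=\nabla^2\Phi_\beta$. Then $H(x)=A(x)+\mathcal L$, where $A(x)$ is block diagonal with blocks $\nabla^2f_i(x_i)$.

Let $x^*$ be the solution of (1), and define
$$\phi_i(u)=f_i(x_i^*+u)-f_i(x_i^*)-\langle\nabla f_i(x_i^*),u\rangle .$$
For $e=x-x^*$ we have $g_i(x)=\nabla\phi_i(e_i)+(\mathcal Le)_i$.

We need a standard maximum principle, in weighted form. For a node $o$ and $\tau\ge0$, let
$$\|u\|_{o,\tau}=\max_i\ \exp(-\tau\operatorname{dist}(o,i))\,|u_i| .$$

**Lemma 2.1.** *If $A$ is block diagonal with symmetric blocks $A_i\succeq\mu I$, then*
$$\|(A+\mathcal L)u\|_{o,\tau}\ge\Big(\mu-\frac{\exp(\tau)-1}{\beta}\Big)\|u\|_{o,\tau}.$$
*In particular, $\|(A+\mathcal L)^{-1}\|_\infty\le1/\mu$.*

*Proof.* Let $i$ attain the maximum in $\|u\|_{o,\tau}$. Its neighbors satisfy $|u_j|\le\exp(\tau)|u_i|$. Hence
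$$\langle((A+\mathcal L)u)_i,u_i\rangle\ge\big(\mu-\beta^{-1}(\exp(\tau)-1)\big)|u_i|^2,$$
and the claim follows from the Cauchy–Schwarz inequality. ∎

## 3 Algorithm: Newton method with arbitrary step sizes

The following scheme leaves the step size unspecified. DINAS is one instance of it.

**Algorithm 3.1.** At iteration $k$, given $x^k$, $g^k=g(x^k)$, $H^k=H(x^k)$ and a forcing term $\eta_k\ge0$:

1. The nodes compute $d^k$ such that $H^kd^k=g^k+r^k$ with $\|r^k\|_\infty\le\eta_k\|g^k\|_\infty$.
2. A common step size $\alpha_k\in\mathbb R$ is chosen.
3. Each node sets $x_i^{k+1}=x_i^k-\alpha_kd_i^k$.

We call the directions *exact* if all $r^k$ vanish. Put $e^k=x^k-x^*$ and $Q_k=L\|g^k\|_\infty/\mu^2$. The next lemma collects the one-step estimates. The last of them is the estimate behind [7, 12].

**Lemma 3.1.** *Let A1–A2 hold. Then*
$$\mu\|e^k\|_\infty\le\|g^k\|_\infty,\qquad \|d^k\|_\infty\le\kappa\|e^k\|_\infty+\|r^k\|_\infty/\mu. \tag{2}$$
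*If $\alpha_k\in[0,1]$, then also*
$$\|g^{k+1}\|_\infty\le(1-\alpha_k)\|g^k\|_\infty+\alpha_k\|r^k\|_\infty+\alpha_k(M-\mu)\|d^k\|_\infty, \tag{3}$$
$$Q_{k+1}\le(1-\alpha_k+\alpha_k\eta_k)Q_k+\tfrac12\alpha_k^2(1+\eta_k)^2Q_k^2. \tag{4}$$

*Proof.* Let $A=A(x^k)$. Let $\bar A$ and $\tilde A$ be the averages of $A(\cdot)$ over the segments $[x^*,x^k]$ and $[x^k,x^{k+1}]$. Then
$$g^k=(\bar A+\mathcal L)e^k,\qquad H^k(d^k-e^k)=(\bar A-A)e^k+r^k,$$
and Lemma 2.1 gives (2). Moreover,
$$g^{k+1}=(1-\alpha_k)g^k-\alpha_kr^k+\alpha_k(A-\tilde A)d^k.$$
The blocks of $A-\tilde A$ have norm at most $M-\mu$, which gives (3). They also have norm at most $\frac12L\alpha_k\|d^k\|_\infty$, and $\|d^k\|_\infty\le(1+\eta_k)\|g^k\|_\infty/\mu$. This gives (4). ∎

If $Q_k\le1$, then $\alpha_k=1$ and $\eta_k\le Q_k/10$ give $Q_{k+1}\le\frac34Q_k^2$. We therefore define the *length of the damped phase* as the first $k$ with $Q_k\le1$.

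With exact directions, Polyak's step size $\alpha_k=\min\{1,1/Q_k\}$ gives $Q_{k+1}\le Q_k-\frac12$ whenever $Q_k>1$. Its damped phase thus has length at most $2Q_0$.

## 4 Convergence analysis for constant step sizes

For $\kappa<2$, inequality (3) and Lemma 2.1 show that the exact unit step contracts the gradient. The first theorem reaches every $\kappa<9$ by means of a Lyapunov function that averages over the network around each node. We have not optimized the numerical constants.

**Theorem 4.1.** *Assume that A1–A2 hold with $\kappa<9$, and let $\lambda=(3-\sqrt\kappa)/2$. If $\alpha_k=\lambda/12$ and $\eta_k\le\lambda^{3/2}/4000$ for all $k$, then*
$$\|g^k\|_\infty\le\frac{1600}{\sqrt\lambda}\Big(1-\frac{\lambda^2}{288}\Big)^{k/2}\|g^0\|_\infty .$$

*Proof.* Dividing $\Phi_\beta$ by $\mu$, we may assume $\mu=1$. Let $\sigma=\sqrt\kappa$, $\alpha=\lambda/12$ and $\gamma=\alpha\lambda/12$. We omit the index $k$ and mark the next iterate by $+$. Define
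$$y_i=e_i-d_i,\qquad p_i=\nabla\phi_i(e_i)-A_id_i,\qquad V_i=\phi_i(e_i)+\tfrac\sigma2|e_i|^2 .$$
Then $|e_i|^2\le V_i\le6|e_i|^2$, and the Newton system reads $p=-\mathcal Ly-r$.

Let us first consider a single node. Expanding the inner product gives
$$\langle p_i,y_i\rangle+\langle\nabla\phi_i(e_i)+\sigma e_i,d_i\rangle=\langle\nabla\phi_i(e_i),e_i\rangle+\langle A_id_i,d_i\rangle-\langle(A_i-\sigma I)d_i,e_i\rangle. \tag{5}$$
For $t\in[1,\kappa]$ we have $|t-\sigma|\le(\sigma-1)\sqrt t$. Hence
$$|\langle(A_i-\sigma I)d_i,e_i\rangle|\le\tfrac{\sigma-1}2\big(\langle A_id_i,d_i\rangle+|e_i|^2\big).$$
Since $1-\frac{\sigma-1}2=\lambda>0$, the right-hand side of (5) is at least $\lambda(|e_i|^2+|d_i|^2)$.

As a function of $e_i$, $V_i$ has Hessian at most $12I$. Using $6\alpha^2=\alpha\lambda/2$ and $|y_i|^2\le2|e_i|^2+2|d_i|^2$, we obtain
$$\begin{aligned}V_i^+&\le V_i-\alpha\langle\nabla\phi_i(e_i)+\sigma e_i,d_i\rangle+6\alpha^2|d_i|^2\\&\le V_i+\alpha\langle p_i,y_i\rangle-\alpha\lambda|e_i|^2-\tfrac{\alpha\lambda}2|d_i|^2\\&\le(1-\gamma)V_i+\alpha\langle p_i,y_i\rangle-\tfrac{\alpha\lambda}4|y_i|^2 .\end{aligned}$$

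Let us now include the network. Put $Y_i=|y_i|^2$. The inequality $\langle y_i-y_j,y_i\rangle\ge\frac12(Y_i-Y_j)$ gives $\langle(\mathcal Ly)_i,y_i\rangle\ge\frac12(\mathcal L_0Y)_i$. Also $|\langle r_i,y_i\rangle|\le\frac\lambda8Y_i+\frac2\lambda|r_i|^2$. Therefore, entrywise in $\mathbb R^N$,
$$V^+\le(1-\gamma)V-\tfrac\alpha2\big(\mathcal L_0+\tfrac\lambda4I\big)Y+\tfrac16\|r\|_\infty^2\mathbf 1 .$$
The matrix $R=\frac\lambda4(\mathcal L_0+\frac\lambda4I)^{-1}$ is a convex combination of powers of $W$. It is thus nonnegative with unit row sums, and
$$RV^+\le(1-\gamma)RV-\tfrac{\alpha\lambda}8Y+\tfrac16\|r\|_\infty^2\mathbf 1 .$$
Since $e_i^+=(1-\alpha)e_i+\alpha y_i$, we have $|e_i^+|^2\le(1-\alpha)|e_i|^2+\alpha Y_i$. Consequently, the quantity
$$U=\max_i\Big\{(RV)_i+\tfrac\lambda8|e_i|^2\Big\}$$
satisfies
$$U^+\le(1-\gamma)U+\tfrac16\eta_k^2\|g\|_\infty^2,\qquad \tfrac\lambda8\|e\|_\infty^2\le U\le7\|e\|_\infty^2. \tag{6}$$

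It remains to control the gradient. By (2), (3) and $9\eta_k\le\frac12$,
$$\|g^+\|_\infty\le(1-\tfrac\alpha2)\|g\|_\infty+\tfrac\alpha2\cdot144\|e\|_\infty .$$
Let $B=112\cdot144^2/\lambda$. Convexity of the square and (6) give
$$\|g^+\|_\infty^2\le(1-\tfrac\alpha2)\|g\|_\infty^2+\tfrac{\alpha B}{28}U. \tag{7}$$
Let $q=1-\gamma/2=1-\lambda^2/288$. We claim that
$$U^k\le7q^k\|g^0\|_\infty^2,\qquad\|g^k\|_\infty^2\le Bq^k\|g^0\|_\infty^2 .$$
For $k=0$ this follows from (2) and (6). The induction step follows from (6) and (7), because $\eta_k^2B/6\le7\gamma/2$ and $1-\alpha/4\le q$. Finally, $\sqrt B\le1600/\sqrt\lambda$. ∎

**Remark 4.1.** The proof does not use the Lipschitz continuity of the Hessians. The directions can be computed by a block Jacobi iteration as in [7], with the splitting $H=(A+\beta^{-1}I)-\beta^{-1}W\otimes I_n$. Each round multiplies the residual by $(W\otimes I_n)(I+\beta A)^{-1}$, whose norm is at most $1/(1+\beta\mu)$. For fixed $\kappa<9$ and $Q_0\geq2$, the damped phase therefore costs $O(\log Q_0)$ Hessian evaluations per node and $O\big((1+\frac1{\beta\mu})\log Q_0\big)$ communication rounds.

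The next theorem holds for every $\kappa$. It replaces the number of nodes in the classical estimate by a local volume. Let
$$\tau=\min\Big\{1,\frac{\sqrt{\beta\mu}}{8\kappa}\Big\},\qquad\mathcal N=\max_o\sum_i\exp(-\tau\operatorname{dist}(o,i))\le N .$$

**Theorem 4.2.** *Assume that A1–A2 hold, the directions are exact and $\alpha_k=1/(2\kappa)$. Then*
$$\|e^k\|_\infty^2\le2\kappa\,\mathcal N\Big(1-\frac1{16\kappa^4}\Big)^k\frac{\|g^0\|_\infty^2}{\mu^2}.$$

*Proof.* Assume again that $\mu=1$. Fix a node $o$, and put $\omega_i=\exp(-\tau\operatorname{dist}(o,i))$ and $\omega_{ij}=(\omega_i+\omega_j)/2$. Define
$$(u,v)=\sum_i\omega_i\langle u_i,v_i\rangle,\qquad[u,v]=\frac1\beta\sum_{\{i,j\}\in\mathcal E}w_{ij}\omega_{ij}\langle u_i-u_j,v_i-v_j\rangle,$$
and $\|u\|_*^2=(u,u)+[u,u]$. Summation by parts gives
$$(\mathcal Lu,v)-[u,v]=\frac1{2\beta}\sum_{\{i,j\}\in\mathcal E}w_{ij}(\omega_i-\omega_j)\langle u_i-u_j,v_i+v_j\rangle .$$
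On each edge, $|\omega_i-\omega_j|\le\tau\omega_{ij}$ and $\omega_{ij}|v_i+v_j|^2\le4(\omega_i|v_i|^2+\omega_j|v_j|^2)$. By the Cauchy–Schwarz inequality,
$$|(\mathcal Lu,v)-[u,v]|\le\frac{\tau}{\sqrt\beta}\|u\|_*\|v\|_*\le\frac1{8\kappa}\|u\|_*\|v\|_* . \tag{8}$$
It follows that
$$\tfrac78\|e\|_*^2\le(g,e)=(Hd,e)\le(\kappa+\tfrac18)\|d\|_*\|e\|_*, \tag{9}$$
and so $\|e\|_*\le2\kappa\|d\|_*$.

Let $E(e)=\sum_i\omega_i\phi_i(e_i)+\frac12[e,e]$. Then $\frac12\|e\|_*^2\le E(e)\le\frac\kappa2\|e\|_*^2$. By (8), the derivative of $E$ at $e$ in the direction $d$ is at least
$$(Hd,d)-\tfrac1{8\kappa}\|e\|_*\|d\|_*\ge\tfrac12\|d\|_*^2 .$$
The second derivative in that direction is everywhere at most $\kappa\|d\|_*^2$. Hence
$$E(e^+)\le E(e)-\frac{\|d\|_*^2}{8\kappa}\le\Big(1-\frac1{16\kappa^4}\Big)E(e).$$
The first inequality in (9) gives $\|e^0\|_*^2\le2(g^0,g^0)\le2\mathcal N\|g^0\|_\infty^2$. Since $|e_o^k|^2\le2E(e^k)$, the statement follows. ∎

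**Remark 4.2.** By (2) and (3), one exact unit step gives $\|g^{k+1}\|_\infty\le\mu\kappa^2\|e^k\|_\infty$. For $Q_0\ge2$, the damped phase can thus be completed in $O(\kappa^4\log(\kappa\mathcal NQ_0))$ iterations. On a grid of dimension $s$ we have $\mathcal N\le(3/\tau)^s$, whatever the size of the grid.

## 5 Analysis of a centralized Newton method with a rotation term

From now on $\kappa>9$ is fixed, and we normalize $\mu=3/\sqrt\kappa<1$ and $M=3\sqrt\kappa>9$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend on $\kappa$ only.

We identify $\mathbb R^2$ with $\mathbb C$, and a complex number also denotes the real linear map of multiplication by it. Let $\mathcal S$ be the open convex set of symmetric $2\times2$ matrices with eigenvalues in $(\mu,M)$. If $A\in\mathcal S$ and $\operatorname{Re}b\ge0$, then $\|(A+b)^{-1}\|\le1/\mu$.

In this section we study Newton's method for the equation $\nabla f(z)+bz=0$. In Section 6 the network will supply the term $bz$. The construction rests on the identity
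$$(A_0+b_0)\,\xi=1+b_0,\qquad A_0=\begin{pmatrix}7&2\sqrt3\\2\sqrt3&3\end{pmatrix},\quad b_0=\mathrm i\sqrt3,\quad\xi=\frac{\mathrm i}{\sqrt3}. \tag{10}$$
The eigenvalues of $A_0$ are 1 and 9.

To see the use of (10), suppose that the root is $0$, that $b=b_0$, and that $\nabla f(1)=1$ and $\nabla^2f(1)=A_0$. The Newton direction at $z=1$ is then $\xi$, which is orthogonal to the error. No step along it helps, since $|1-\alpha\xi|=\sqrt{1+\alpha^2/3}\ge1$ for all real $\alpha$. We will build functions with many points of this kind, starting from a periodic pattern.

**Lemma 5.1.** *There is a smooth function $\psi:\mathbb C\to\mathbb R$, $2\pi$-periodic in both real variables and zero near the lines $\operatorname{Re}u\in2\pi\mathbb Z$, such that:*

*i) $I+\nabla^2\psi(u)\in\mathcal S$ for all $u$;*

*ii) the map $\Xi(u)=(I+\nabla^2\psi(u)+b_0)^{-1}(1+b_0)$ satisfies $\Xi(\pi)=\xi$ and has an invertible derivative at $\pi$.*

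*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. For small $\epsilon>0$ and $v\in[-\pi,\pi]^2$, put
$$\psi(\pi+v)=\chi(\epsilon\log|v|)\Big(\tfrac12\langle(A_0-I)v,v\rangle+\operatorname{Re}v^3\Big),$$
and extend periodically. The cutoff equals 1 near $v=0$ and vanishes for $|v|\ge\exp(-1/\epsilon)$. Its gradient is $O(\epsilon/|v|)$ and its Hessian is $O(\epsilon/|v|^2)$. Hence
$$I+\nabla^2\psi=(1-\chi)I+\chi A_0+O(\epsilon).$$
The segment $[I,A_0]$ is a compact subset of $\mathcal S$, so i) holds once $\epsilon$ is fixed small enough.

By (10), $\Xi(\pi)=\xi$. The gradient of $\operatorname{Re}v^3$ is $3\bar v^2$. Therefore the derivative of $\Xi$ at $\pi$ is $v\mapsto-6(A_0+b_0)^{-1}\overline{v\xi}$, which is invertible. ∎

Let $m_*$ be a large integer, to be fixed below. We call a bounded sequence of integers $\mathbf m=(m_j)_{j\ge0}$ *admissible* if all $m_j\ge m_*$. Let $I_j=[2\pi j,2\pi(j+1)]$, and let $Z_j$ be the annulus $\{z:\log|z|\in I_j\}$. Define $f=f_{\mathbf m}$ by
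$$f(z)=\tfrac12|z|^2\ \text{ for }|z|\le1,\qquad f(z)=\tfrac12|z|^2+\frac{|z|^2}{m_j^2}\psi(m_j\log z)\ \text{ for }z\in Z_j .$$
By periodicity, the branch of the logarithm is irrelevant. The perturbation vanishes near the boundaries of the annuli, so $f$ is smooth.

Let $z\in Z_j$, and let $R_z$ be the rotation by $\arg z$. Differentiating $v\mapsto|z|^{-2}f(z(1+v))$ at $v=0$ gives
$$\begin{gathered}\nabla f(z)=z\big(1+O(m_j^{-1})\big),\qquad\|\nabla^3f(z)\|\le Cm_j/|z|,\\ R_z^{-1}\nabla^2f(z)R_z=I+\nabla^2\psi(m_j\log z)+O(m_j^{-1}).\end{gathered} \tag{11}$$
For large $m_*$, all Hessians of $f$ therefore lie in $\mathcal S$. Moreover, $f$ satisfies A2 with $L=C\max_jm_j$.

For $\theta\in(0,1]$, put $b=b_0+3\sqrt3\tan(\theta/2)$. The Newton direction is
$$D(z)=(\nabla^2f(z)+b)^{-1}(\nabla f(z)+bz).$$
The map $D$ is continuous and $|D(z)|\le C|z|$. Since $b$ commutes with rotations, (11) gives
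$$D(z)/z=\Xi(m_j\log z)+O(m_j^{-1}+\theta),\qquad z\in Z_j. \tag{12}$$

The next lemma allows us to run the method backwards. For any step size, a target point can be reached from a point that behaves almost as in (10).

**Lemma 5.2.** *The constants $\theta$, $m_*$ and $\delta\in(0,\frac12]$ can be chosen, depending on $\kappa$ only, so that the following holds for every admissible $\mathbf m$. Let $\alpha\in\mathbb R$, $a=\min\{|\alpha|,1\}$, $h\in[0,2\delta a]$ and $\hat z\in Z_j$. Then there is $u\in\mathbb C$ with $|u|\le\delta m_*/(8m_j)$ such that $z=\hat z\exp(u)$ satisfies*
$$z-\alpha D(z)=\exp(h)(1-\alpha\xi)\hat z. \tag{13}$$

*Proof.* By Lemma 5.1, $\Xi$ has a continuous local inverse $\Xi^{-1}$ on a closed disc $\mathcal B=\{|\zeta-\xi|\le r_0\}$, with values within distance 1 of $\pi$. Let $K$ be a large constant. We distinguish two cases.

Suppose first that $am_j\ge K$. Then (13) is equivalent to
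$$D(z)/z=\xi+(\alpha^{-1}-\xi)(1-\exp(h-u)). \tag{14}$$
Choose $p\in2\pi(\mathbb Z+\mathrm i\mathbb Z)$ so that the square $p+[0,2\pi]\times[-\pi,\pi]$ contains $m_j\log\hat z$ and has its real parts in $m_jI_j$. For $\zeta\in\mathcal B$, take
$$u=\frac{p+\Xi^{-1}(\zeta)}{m_j}-\log\hat z .$$
Then $|u|\le6/m_j$ and $z\in Z_j$, and (12) gives $D(z)/z=\zeta+O(m_*^{-1}+\theta)$. Since $|\alpha^{-1}-\xi|\le2/a$, the last term of (14) is $O(\delta+K^{-1})$.

Thus (14) has the form $\zeta=\xi+F(\zeta)$, where $F$ is continuous on $\mathcal B$ and
$$|F|\le C(m_*^{-1}+\theta+\delta+K^{-1}).$$
Fix $\theta$, $\delta$ and $K$ so that this bound is at most $r_0$ for all large $m_*$. Brouwer's fixed point theorem then gives a solution.

Suppose now that $am_j<K$. For large $m_*$, the step $|\alpha|=a<K/m_*$ is so small that $|\alpha D(z)/z|\le\frac12$ for all $z\ne0$. Equation (13) follows from
$$u=h+\log(1-\alpha\xi)-\log\big(1-\alpha D(z)/z\big).$$
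The right-hand side is continuous in $u\in\mathbb C$ and bounded by $Ca\le CK/m_j$. Brouwer's theorem gives a solution with $|u|\le CK/m_j$.

In both cases $|u|\le K'/m_j$, where $K'$ does not depend on $m_*$. It remains to take $m_*\ge8K'/\delta$. ∎

We fix $\theta$, $\delta$ and $m_*$ as in Lemma 5.2. Given real step sizes $\alpha_0,\dots,\alpha_{T-1}$, define
$$a_k=\min\{|\alpha_k|,1\},\qquad s_k=\sum_{l<k}a_l,\qquad t_k=\pi+\delta s_k+\sum_{l<k}\log|1-\alpha_l\xi| .$$
Then $|t_l-t_k|\ge\delta|s_l-s_k|$ for all $k,l$. The number $t_k$ is the intended value of $\log|z^k|$.

An annulus in which many steps are taken needs a fine pattern. To count these steps, let
$$n_j=\#\{k<T:\operatorname{dist}(t_k,I_j)\le3\}.$$
Each $k$ is counted at most twice, so $\sum_jn_j\le2T$. Finally, let $\tilde m_k=\max\{m_j:\operatorname{dist}(t_k,I_j)\le1\}$.

**Lemma 5.3.** *Let $\mathbf m$ be admissible, with $m_j\ge m_*(1+n_j)$ for all $j$. Then:*

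*i) there are points $z^0,\dots,z^T$ with $z^{k+1}=z^k-\alpha_kD(z^k)$ and $\big|\log|z^k|-t_k\big|\le\frac18$;*

*ii) $\|\nabla^2f(z)-\nabla^2f(z^k)\|\le C\tilde m_k|z-z^k|/|z^k|$ for all $z\in\mathbb C$;*

*iii) if $m_j=m_*(1+n_j)$ for all $j$, then $\sum_{k<T}a_k\tilde m_k\le CT$.*

*Proof.* Divide the indices $k<T$ into groups according to the value of $\lfloor s_k\rfloor$. Let $\nu_k$ be the size of the group of $k$.

If $k<l$ lie in the same group, then $s_l-s_k<1$. Hence $|\alpha_i|=a_i$ for $k\le i<l$, and
$$t_l-t_k\le\sum_{k\le i<l}\big(a_i^2/6+\delta a_i\big)\le1 .$$
Consequently,
$$\operatorname{dist}(t_k,I_j)\le1\quad\Longrightarrow\quad m_j\ge m_*\nu_k. \tag{15}$$

We construct the points backwards from $z^T=\exp(t_T)$, and write $\epsilon_k=\log|z^k|-t_k$. Suppose that $z^{k+1},\dots,z^T$ have been found, with $|\epsilon_{k+1}|\le\frac18$. Let $h'$ be the point of $[-\delta a_k,\delta a_k]$ closest to $\epsilon_{k+1}$. Put
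$$h=\delta a_k+h',\qquad\hat z=\frac{\exp(-h)\,z^{k+1}}{1-\alpha_k\xi}.$$
Then $\log|\hat z|-t_k=\epsilon_{k+1}-h'$, so $\hat z$ lies in an annulus to which (15) applies. Lemma 5.2 gives a preimage $z^k$ of $z^{k+1}$ with
$$|\epsilon_k|\le\max\{|\epsilon_{k+1}|-\delta a_k,\,0\}+\frac\delta{8\nu_k}.$$
Unrolling this recursion yields
$$|\epsilon_k|\le\max_{k\le l<T}\Big\{\frac\delta8\sum_{i=k}^l\frac1{\nu_i}-\delta(s_l-s_k)\Big\}.$$
The sum is at most the number of groups that meet $\{k,\dots,l\}$, which is at most $s_l-s_k+2$. Hence $|\epsilon_k|\le\delta/4\le\frac18$, and i) follows by induction.

For ii), consider first the disc $|z-z^k|\le|z^k|/2$. There $\big|\log|z|-t_k\big|<1$, and we apply the bound on $\nabla^3f$ in (11). Outside this disc, it suffices that the Hessians are bounded by $M$.

For iii), suppose that $\operatorname{dist}(t_k,I_j)\le1$ and that $l$ is counted in $n_j$. Then $|t_l-t_k|\le4+2\pi<11$. Hence
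$$\tilde m_k\le m_*\big(1+\#\{l<T:|s_l-s_k|\le11/\delta\}\big).$$
For fixed $l$, the sum of $a_k$ over all $k$ with $|s_k-s_l|\le11/\delta$ is at most $22/\delta+1$. Exchanging the order of summation gives $\sum_ka_k\tilde m_k\le m_*(2+22/\delta)T$. ∎

## 6 Lower bound for personalized distributed optimization

In Lemma 5.3, the function and the starting point depend on the step sizes. We now place enough of these pairs in different branches of one tree to cover all step sizes at once. The tree also produces the term $bz$, because every inner node has one parent and two children.

**Theorem 6.1.** *For every $\kappa>9$ there are $C,\delta>0$ with the following property. Let $T\ge1$ be an integer and let $\Lambda\in[1,\infty]$. There are a problem (1) on a complete binary tree and a starting point $x^0$ such that A1–A2 hold,*
$$n=2,\qquad M/\mu=\kappa,\qquad Q_0\le CT,\qquad N\le\big(2\min\{\Lambda,T\}\big)^{CT},$$
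*and, for all real step sizes with $|\alpha_k|\le\Lambda$, Algorithm 3.1 with exact directions satisfies*
$$\|x^k-x^*\|_\infty>\frac12\exp\Big(\delta\sum_{l<k}\min\{|\alpha_l|,1\}\Big)\|x^0-x^*\|_\infty\quad\text{and}\quad Q_k>1$$
*for $k=0,\dots,T$.*

*Proof.* Let us first describe the instance. Put
$$\Gamma=2\min\{\Lambda,T\},\qquad\rho=\exp(-\mathrm i\theta),\qquad\beta=\frac{\sin\theta}{4\sqrt3},\qquad\tau=\log\Big(1+\frac{\beta\mu}2\Big).$$
Let $\ell\ge1$ be an integer, to be chosen at the end. No constant $C$ below depends on $\ell$.

We choose a finite family $\mathcal M$ of admissible sequences as follows.

* If $\Lambda\ge T$, then $\mathcal M$ consists of the constant sequence $m_j=m_*(1+T)$.
* If $\Lambda<T$, then $t_{k+1}-t_k\le\log(2\Lambda)$ for all allowed steps, so $n_j=0$ for $j>J:=\lceil T\log(2\Lambda)\rceil$. Let $\mathcal M$ consist of all sequences $m_j=m_*(1+n_j')$, where the $n_j'$ are nonnegative integers that sum to at most $2T$ and vanish for $j>J$. There are at most $2^{J+1+2T}$ of them.

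In both cases $|\mathcal M|\le\Gamma^{CT}$ and all $m_j\le CT$. Next, let $\mathcal P$ be an $\exp(-\tau\ell)$-net of the annulus $\big|\log|z|-\pi\big|\le\frac18$, contained in that annulus, with $|\mathcal P|\le C\exp(2\tau\ell)$.

Let $p$ be the least integer with $2^p\ge|\mathcal M||\mathcal P|$. Take the complete binary tree of depth $p+2\ell$, with $w_{ij}=\frac14$ on every edge. It has $2^p$ subtrees rooted at depth $p$, each with levels $0,\dots,2\ell$. Label these subtrees by pairs $(\mathbf m,\zeta)\in\mathcal M\times\mathcal P$, using every pair at least once. A node $i$ at level $q$ of a subtree with label $(\mathbf m,\zeta)$ receives
$$f_i(z)=f_{\mathbf m}(\rho^{-q}z),\qquad x_i^0=\rho^q\zeta .$$
The remaining nodes receive $f_i(z)=\frac12|z|^2$ and $x_i^0=0$.

Assumptions A1–A2 hold with $L=CT\ge1$. The solution is $x^*=0$. Also $\|g^0\|_\infty\le(M+2/\beta)\|x^0\|_\infty\le C$, so $Q_0\le CT$.

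Let us now fix the step sizes. If $\Lambda<T$, choose the sequence $m_j=m_*(1+n_j)$ in $\mathcal M$. Otherwise choose its only element. Let $z^0,\dots,z^T$ be given by Lemma 5.3. Select a subtree with label $(\mathbf m,\zeta)$, where $|\zeta-z^0|\le\exp(-\tau\ell)$, and a node $o$ at its level $\ell$.

We compare the iterates with a rotated copy of the planar trajectory. For a node $i$ at level $q$ of the selected subtree, put
$$\bar x_i^k=\rho^qz^k,\qquad\bar d_i^k=\rho^qD(z^k).$$
At all other nodes put $\bar x_i^k=\bar d_i^k=0$. Then $\bar x^{k+1}=\bar x^k-\alpha_k\bar d^k$.

By the choice of $\beta$ and $\rho$,
$$\frac{3-\rho^{-1}-2\rho}{4\beta}=\frac{\sqrt3}{\sin\theta}\big(3(1-\cos\theta)+\mathrm i\sin\theta\big)=b .$$
Hence, at the levels $0<q<2\ell$, the operator $\mathcal L$ acts on $\bar x^k$ and $\bar d^k$ as multiplication by $b$. At these nodes,
$$g_i(\bar x^k)=\rho^q\big(\nabla f(z^k)+bz^k\big)=\rho^q\big(\nabla^2f(z^k)+b\big)D(z^k)=\big(H(\bar x^k)\bar d^k\big)_i . \tag{16}$$
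In particular, (16) holds at every node whose distance from $o$ is less than $\ell$.

Let $\Delta_k=\|x^k-\bar x^k\|_{o,\tau}$. We write
$$H^k(d^k-\bar d^k)=\big[g(x^k)-g(\bar x^k)\big]-\big[H^k-H(\bar x^k)\big]\bar d^k+\big[g(\bar x^k)-H(\bar x^k)\bar d^k\big]$$
and estimate the three terms in the norm $\|\cdot\|_{o,\tau}$.

* The first is at most $\big(M+(1+\exp(\tau))/\beta\big)\Delta_k$.
* The second is at most $C\tilde m_k\Delta_k$. Indeed, $H^k-H(\bar x^k)$ is block diagonal and $|\bar d^k_i|\le C|z^k|$, so Lemma 5.3 ii) applies at each node of the subtree. At the other nodes the term vanishes.
* The third is at most $C\exp(t_k-\tau\ell)$. Indeed, it is at most $C|z^k|$ at every node, and by (16) it vanishes at distance less than $\ell$ from $o$.

By Lemma 2.1, $(H^k)^{-1}$ has norm at most $2/\mu$ with respect to $\|\cdot\|_{o,\tau}$. Therefore
$$\Delta_{k+1}\le\Delta_k+C|\alpha_k|\big(\tilde m_k\Delta_k+\exp(t_k-\tau\ell)\big).$$
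We have $\exp(t_{k+1}-t_k)\ge\max\{1,|\alpha_k|/\sqrt3\}$, and so $|\alpha_k|\exp(t_k-t_{k+1})\le\sqrt3\,a_k$. Thus the quantity $\hat\Delta_k=\exp(-t_k)\Delta_k+\exp(-\tau\ell)$ satisfies
$$\hat\Delta_{k+1}\le(1+Ca_k\tilde m_k)\hat\Delta_k .$$

Initially $|x_i^0-\bar x_i^0|\le\exp(-\tau\ell)$ in the selected subtree, and all other nodes are at distance more than $\ell$ from $o$. Hence $\hat\Delta_0\le C\exp(-\tau\ell)$. Moreover,
$$\prod_{k<T}(1+Ca_k\tilde m_k)\le\Gamma^{CT}.$$
For $\Lambda<T$ this follows from Lemma 5.3 iii), and for $\Lambda\ge T$ from $\tilde m_k\le CT$.

We can therefore choose $\ell\le CT\log\Gamma$, independently of the step sizes, so that $\hat\Delta_k\le\frac14$ for all $k\le T$. With this choice $N\le2^{p+2\ell+1}\le\Gamma^{CT}$, and
$$|x_o^k|\ge|z^k|-\Delta_k\ge\big(\exp(-\tfrac18)-\tfrac14\big)\exp(t_k)\ge\tfrac58\exp(\pi+\delta s_k).$$
Since $\|x^0\|_\infty\le\exp(\pi+\frac18)$ and $\frac58\exp(-\frac18)>\frac12$, the first inequality of the theorem follows. Finally, (2) gives $Q_k\ge L|x_o^k|/\mu>1$. ∎

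We can now compare the upper and lower bounds. Consider all problems and starting points with at most $N$ nodes, $M/\mu\le\kappa$ and $Q_0\le Q$. For each of them, take the shortest damped phase attainable with exact directions and step sizes in $[0,1]$. Let $\mathcal K(\kappa,Q,N)$ be the largest of these lengths.

**Corollary 6.1.** *Let $2\le Q\le N$. With constants that depend on $\kappa$ only,*
$$\mathcal K(\kappa,Q,N)=\begin{cases}O(\log Q),&\kappa<9,\\ \Theta(\min\{Q,\log N\}),&\kappa>9.\end{cases}$$
*For $\kappa>9$ we have $\sup_N\mathcal K(\kappa,Q,N)=\Theta(Q)$, and this remains true if all real step sizes are allowed.*

*Proof.* The case $\kappa<9$ follows from Theorem 4.1. For $\kappa>9$, Polyak's step size gives the bound $2Q$, and Remark 4.2 gives $O(\log(NQ))=O(\log N)$.

For the lower bound, apply Theorem 6.1 with $\Lambda=1$ and $T=\lfloor c\min\{Q,\log N\}\rfloor$, where $c>0$ is small. If this $T$ is zero, use $\mathcal K\ge1$. The last statement follows in the same way, with $\Lambda=\infty$ and $T=\lfloor cQ\rfloor$. ∎

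**Remark 6.1.** A decreasing objective does not protect individual nodes. For $\alpha_k=1/(2\kappa)$, the proof of Theorem 4.2 with $\tau=0$ shows that $\Phi_\beta(x^k)-\Phi_\beta(x^*)$ decreases linearly. Yet in Theorem 6.1 with $\Lambda=1$, the same steps multiply the worst-node error by at least $\frac12N^c$, for some $c=c(\kappa)>0$. A power of $\mathcal N$ in Theorem 4.2 is thus necessary when $\kappa>9$.

**Remark 6.2.** The different starting points at the nodes are not essential. Translating $x$ by $x^0$ changes the penalty by an affine function, which can be absorbed into the local costs. Theorem 6.1 therefore also holds with $x^0=0$.

**Remark 6.3.** Exact directions satisfy every forcing condition. Hence Theorem 6.1 limits every guarantee that uses only the forcing condition of Algorithm 3.1. It is not an oracle lower bound, and other directions can avoid it. For example, by Lemma 2.1 the iteration $x^+=x-(MI+\mathcal L)^{-1}g(x)$ contracts $\|x-x^*\|_\infty$ by the factor $1-1/\kappa$ on every network. Above the threshold, a network-independent improvement on DINAS must change the direction.

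## 7 Conclusions

We have determined how much the choice of step size can shorten the damped phase of the Newton method for personalized optimization, when the guarantee must hold at every node of every network. For local condition numbers below 9, a constant step size reduces the bound from $O(Q)$ to $O(\log Q)$. Above 9, the order $Q$ attained by Polyak's rule is optimal among all step size sequences, and for steps in $[0,1]$ the dependence on the network size is determined up to constants.

Three cases are not covered. The first is $\kappa=9$. The second is scalar local variables, since our lower bound uses rotations of the plane. The third is networks of size polynomial in $Q$ with $\kappa$ growing with $Q$.
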